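\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{convention}{Convention}

\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\CP}{\operatorname{CP}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{Binary Repetition Channels in the High-Deletion Regime: An Exact Criterion for the Poisson Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aghajan and Duman showed that binomial-repetition and Poisson-repetition channels have the same normalized capacity in the high-deletion limit. We determine exactly how far this equivalence extends among binary repetition channels with finite mean. Let $p$ be the probability that a bit survives, and let $\nu$ be the law of the number of copies of a surviving bit. As $p\to0$, with $\nu$ allowed to vary, the capacity divided by $p$ tends to the Poisson constant if and only if every two distinct convolution powers of $\nu$ become mutually singular. In all cases, this ratio is within $O(p\log(1/p))$ of a compound-Poisson constant, uniformly in $\nu$. We also identify the infimum of the capacity over $\nu$ with the capacity of one explicit channel, and show that it is at least $p/67$ bits. Necessity in the criterion rests on a strict data-processing inequality for capacity, which also shows that the finite-deletion lower bound of Aghajan and Duman is never tight.
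\end{abstract}

\begin{IEEEkeywords}
Deletion channel, repetition channels, Poisson limit, channel comparison, strict data processing.
\end{IEEEkeywords}

\section{Introduction}

A repetition channel independently replaces each transmitted bit by a random number of copies of itself, possibly none, and delivers the concatenated copies to the receiver. The best-known member of this family is the deletion channel $\Del(d)$, which produces no copy with probability $d$ and one copy otherwise. When the number of copies has a law $Q$ with finite positive mean, Dobrushin's coding theorem \cite{dobrushin} states that the capacity is
\begin{align}\label{eq:dobrushin}
C(Q)=\lim_{n\to\infty}\frac1n\max_{P_{X^n}}I(X^n;Z),
\end{align}
where $Z$ is the output produced by the input $X^n$.

Most estimates of \eqref{eq:dobrushin} treat one law at a time. Achievable rates for channels with deletions and duplications were obtained from run-length inputs in \cite{drinea,kirsch}, and channels that never delete were studied in \cite{sticky}. A convex-duality method for upper bounds was developed in \cite{cheraghchi,crsticky}, and efficient capacity-approaching codes for a broad class of repetition channels were constructed in \cite{pernice}. We refer to \cite{survey} for a survey.

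For the deletion channel, $C(\Del(d))/(1-d)$ has a limit as $d\to1$ \cite{dalai} and is nonincreasing in $d$ \cite{rahmati}. Mitzenmacher and Drinea \cite{md} bounded this ratio from below by $C(\Pois(\lambda))/\lambda$ for every $\lambda>0$, and showed in this way that the limit is at least $0.1185$. Rubinstein and Con \cite{rubinstein} raised the constant to $0.1221$. Recent computer-assisted work bounds the limit from above by $1/4$ \cite{soysal} and by $0.222$ \cite{papailiopoulos}. The latter paper improves the lower bounds as well.

The closest work to ours is that of Aghajan and Duman \cite{ad}, who compose repetition channels to prove two results. The first is that, for every $\lambda>0$, integer $m\geq1$, and $d\leq e^{-\lambda/m}$,
\begin{align}\label{eq:adfinite}
\frac{C(\Del(d))}{1-d}\geq\frac{C(\Pois(\lambda))}{m(1-e^{-\lambda/m})}.
\end{align}
The second is that, for every fixed $m$,
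\begin{align}\label{eq:adlimit}
\lim_{q\to0}\frac{C(\Bin(m,q))}{mq}
=\lim_{\lambda\to0}\frac{C(\Pois(\lambda))}{\lambda}=:\gmax.
\end{align}
Their proof of \eqref{eq:adlimit} appends a repetition stage that tends to the identity. It does not address channels in which a surviving bit is still repeated a random number of times in the limit.

We treat all binary repetition channels with finite mean. Write $p=1-Q(0)$, let $\nu$ be $Q$ conditioned on being positive, and let $\nu^{*k}$ be the law of the sum of $k$ independent draws from $\nu$. There are two main results.

First, we extend \eqref{eq:adlimit} to a necessary and sufficient condition. For any sequence of such channels with $p_n\to0$, we have $C(Q_n)/p_n\to\gmax$ if and only if
\begin{align*}
\TV(\nu_n^{*a},\nu_n^{*b})\to1\qquad\text{for all }1\leq a<b,
\end{align*}
where $\TV$ is total variation distance. Thus any persistent confusion between two run lengths, however large, lowers the constant. The proof also shows that \eqref{eq:adfinite} is always strict.

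Second, we describe what happens when the condition fails. The ratio $C(Q)/p$ is close to a compound-Poisson constant, with an error bound that depends only on $p$. For each $p$, the infimum of $C(Q)$ over $\nu$ is the capacity of an explicit channel, and
\begin{align*}
\frac{1-Q(0)}{67}\leq C(Q)\leq1-Q(0).
\end{align*}
So the deletion probability alone determines the capacity up to an absolute factor. We know of no earlier lower bound of this kind that is uniform over repetition laws.

We do not improve the numerical estimates of $\gmax$, and the gaps in our strict inequalities come from compactness and are not explicit. Section~\ref{sec:results} states the results and identifies the earlier ideas on which they draw. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} lists open questions.

\section{Repetition Channels}\label{sec:results}

Every repetition channel is a deletion channel followed by a stage that changes only the lengths of runs. We use this factorization throughout.

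\begin{definition}[Survival Probability and Copy Law]
A \emph{copy law} is a probability law $\nu$ on the positive integers with finite mean. The \emph{$\nu$-stage} independently replaces each symbol by a $\nu$-distributed number of copies. For $p\in(0,1]$, the channel $Q_{p,\nu}$ is $\Del(1-p)$ followed by the $\nu$-stage. For $\lambda>0$, the compound-Poisson channel $\CP(\lambda,\nu)$ is the $\Pois(\lambda)$-repetition channel followed by the $\nu$-stage.
\end{definition}

Each repetition law with finite positive mean equals $Q_{p,\nu}$ for exactly one pair $(p,\nu)$.

\begin{convention}
Inputs are binary, and information is measured in bits unless stated otherwise. A run is a maximal constant subword, $|y|$ is the length of the word $y$, $\delta_k$ is the point mass at $k$, and $h_2$ is the binary entropy function. We put $\omega(\theta)=2\theta\log_2(4/\theta)$ and $\omega(0)=0$. This function is increasing on $[0,1]$.
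\end{convention}

\subsection{Repetition before the Channel: A Uniform Poisson Limit}

The Poisson construction of \cite{md} suggests the constant
\begin{align*}
\gamma(\nu):=\sup_{\lambda>0}\frac{C(\CP(\lambda,\nu))}{\lambda}.
\end{align*}
Our first theorem shows that it is the right one, with an error that does not involve the moments or the entropy of $\nu$.

\begin{theorem}[Uniform Poisson Limit]\label{thm:limit}
For every $p\in(0,1]$ and every copy law $\nu$,
\begin{align}\label{eq:uniform}
0\leq\frac{C(Q_{p,\nu})}{p}-\gamma(\nu)\leq p+\omega(p).
\end{align}
Moreover, $C(\CP(\lambda,\nu))/\lambda\to\gamma(\nu)$ as $\lambda\to0$, and any two copy laws satisfy
\begin{align}\label{eq:gammacont}
|\gamma(\nu)-\gamma(\nu')|\leq\omega\bigl(\TV(\nu,\nu')\bigr).
\end{align}
\end{theorem}

In particular, $\gmax=\gamma(\delta_1)$, and data processing gives $\gamma(\nu)\leq\gmax$. If capacity is normalized by the mean, as in \cite{ad}, Theorem~\ref{thm:limit} already settles when the limit is $\gmax$.

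\begin{corollary}[Normalization by the Mean]\label{cor:mean}
Let $Q_n$ be repetition laws with positive means $\mu_n\to0$. Then $C(Q_n)/\mu_n\to\gmax$ if and only if $Q_n(1)/\mu_n\to1$.
\end{corollary}

For $\Bin(m,q)$, the last ratio is $(1-q)^{m-1}$. Hence \eqref{eq:adlimit} follows, and it holds whenever $mq\to0$, even if $m$ varies.

\subsection{Processing after the Channel: The Worst Copy Law}

Normalizing by the mean penalizes even deterministic repetition, which does not affect capacity. We next show that $p$ is the correct scale for every repetition channel. To do so, we follow the channel by an operation on whole runs, rather than by another repetition stage.

\begin{definition}[Run Channels]
Let $F=(F_k)_{k\geq1}$ be probability laws on the real line. The \emph{run channel} $(p,F)$ applies $\Del(1-p)$ and then reports, for each run in order, its bit and an independent sample from $F_k$, where $k$ is the length of the run. Its capacity $C_p(F)$ is defined by the right side of \eqref{eq:dobrushin}, with a limit superior. The \emph{exponential-run channel} $\ER(p)$ is the case in which $F_k$ is exponential with rate $k$.
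\end{definition}

The channel $Q_{p,\nu}$ is the run channel with $F_k=\nu^{*k}$.

\begin{theorem}[Extremal Comparison]\label{thm:worst}
Let $p\in(0,1]$, let $\nu$ be a copy law, and let $W$, $Z$, and $Y$ be the outputs of $\ER(p)$, $Q_{p,\nu}$, and $\Del(1-p)$ on a common input $X$. For every input distribution,
\begin{align}\label{eq:sandwich}
I(X;W)\leq I(X;Z)\leq I(X;Y).
\end{align}
The resulting lower bound on capacity is optimal, and
\begin{align}\label{eq:inf}
\inf_\nu C(Q_{p,\nu})=C(\ER(p))\geq\frac{p}{67}.
\end{align}
\end{theorem}

The first inequality in \eqref{eq:sandwich} uses an exponential variable with a random rate, a device familiar from frailty models \cite{marshall}. Optimality uses the classical observation that sums with slowly varying tails are governed by their largest term \cite{darling}.

\subsection{Processing after the Channel: Strict Data Processing}

We now decide which channels reach the largest constant $\gmax$ under normalization by $p$.

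\begin{theorem}[Exact Criterion for the Poisson Limit]\label{thm:criterion}
Let $p_n\to0$, and let $\nu_n$ be any copy laws. Then $C(Q_{p_n,\nu_n})/p_n\to\gmax$ if and only if
\begin{align}\label{eq:criterion}
\TV(\nu_n^{*a},\nu_n^{*b})\to1\quad\text{for all integers }1\leq a<b.
\end{align}
\end{theorem}

Condition \eqref{eq:criterion} does not require concentration. It holds whenever $\nu_n$ is supported on integers congruent to $1$ modulo $n$. On the other hand, no finite set of pairs $(a,b)$ suffices. If $\nu$ is uniform on $\{r,r+1\}$, its first $r$ convolution powers have disjoint supports, while $\nu^{*r}$ and $\nu^{*(r+1)}$ both charge $r(r+1)$.

Necessity is the difficult direction. Data processing is not strict for every input sequence, since a reliable code loses no information rate in the $\nu$-stage. The next theorem shows that it is strict for capacity.

\begin{theorem}[Strict Data Processing]\label{thm:strict}
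For all integers $1\leq a<b$ and every $\eta>0$, there are $p_0>0$ and $\Delta>0$ such that
\begin{align*}
C(Q_{p,\nu})\leq(1-\Delta)\,C(\Del(1-p))
\end{align*}
whenever $p\leq p_0$ and the copy law $\nu$ satisfies
\begin{align}\label{eq:overlap}
\TV(\nu^{*a},\nu^{*b})\leq1-\eta.
\end{align}
If $(a,b)=(1,2)$, any $p_0<1$ is allowed, with $\Delta$ depending on $p_0$ and $\eta$.
\end{theorem}

\begin{corollary}[All High-Deletion Limits]\label{cor:range}
We have $\gamma(\nu)=\gmax$ if and only if $\nu$ is a point mass. The limit $\gmin:=\lim_{p\to0}C(\ER(p))/p$ exists and satisfies $1/67\leq\gmin<\gmax$. The possible limits of $C(Q_{p_n,\nu_n})/p_n$ with $p_n\to0$ form exactly the interval $[\gmin,\gmax]$.
\end{corollary}

\begin{corollary}[Strict Finite-Deletion Bound]\label{cor:finite}
Inequality \eqref{eq:adfinite} is strict for every $\lambda>0$, integer $m\geq1$, and $0\leq d\leq e^{-\lambda/m}$.
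\end{corollary}

To prove Theorem~\ref{thm:strict}, we trade the $\nu$-stage for a few extra deletions, which are known to lower capacity. Trading one parameter for another to obtain a strict inequality is in the spirit of Aizenman and Grimmett \cite{aizenman}. We make the trade on a single block, and extend it by the telescoping argument that tensorizes the less-noisy order \cite{korner,polyanskiy}. Revealing block boundaries is a standard technique \cite{fertonani}, but fixed boundaries would give the receiver far more information than the trade removes. We therefore put the boundaries at randomly chosen surviving bits. The receiver of a deletion channel can generate such boundaries itself, so they cost nothing.

\section{Proofs of the Repetition Channel Results}\label{sec:proofs}

We use throughout that a run channel has capacity at most $p$, because it is degraded from the erasure channel with erasure probability $1-p$.

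\subsection{Proofs for the Uniform Poisson Limit}

The second part of the following lemma is the composition principle of \cite{md} and \cite[Lemma~1]{ad}. We include a short proof.

\begin{lemma}\label{lem:pre}
Let $Q$ have finite positive mean. If $Z$ is the output on a random input word $X$ of finite expected length, then $I(X;Z)\leq(C(Q)+o(1))\E|X|$ as $\E|X|\to\infty$. If a repetition channel with mean $\mu\in(0,\infty)$ followed by $Q$ is the repetition channel $Q'$, then $C(Q')\leq\mu C(Q)$.
\end{lemma}

\begin{proof}
Conditioning on $|X|$ costs at most $H(|X|)\leq\log_2(e(1+\E|X|))$. By \eqref{eq:dobrushin}, for each $\epsilon>0$ the information carried by inputs of length $n$ is at most $n(C(Q)+\epsilon)$ plus a constant independent of $n$. This proves the first claim. For the second, apply the first claim and data processing to the intermediate word, whose expected length is $n\mu$.
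\end{proof}

The proof of \eqref{eq:adlimit} in \cite{ad} reveals the repetition counts, whose entropy is unbounded over copy laws. We reveal only the run lengths before repetition, and only where a coupling fails.

\begin{lemma}\label{lem:cont}
Let $0<\theta\leq1$. If $\TV(F_k,F_k')\leq k\theta$ for all $k$, then $|C_p(F)-C_p(F')|\leq p\,\omega(\theta)$.
\end{lemma}

\begin{proof}
We may assume $\theta\leq1/2$, since otherwise $\omega(\theta)>1$. Let $X$ have length $n$, and let the deletion output $Y$ have run lengths $K_j$. Couple the two reports for each run maximally, independently across runs, and call the outputs $Z$ and $Z'$. Let $\Lambda$ list the pairs $(j,K_j)$ for which the reports differ. The expected number of pairs is at most $\theta\E|Y|=\theta np$.

Unlisted reports agree. Given $(X,Y,Z',\Lambda)$, the listed reports of $Z$ are independent, and the law of each depends only on $K_j$ and the corresponding report of $Z'$. Hence $X\to(Z',\Lambda)\to Z$ is a Markov chain, and
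\begin{align*}
I(X;Z)\leq I(X;Z')+H(\Lambda).
\end{align*}

Describe $\Lambda$ by its number of pairs, the successive increments of the index $j$, and the listed $K_j$. The increments and lengths are positive integers with total at most $2|Y|$. Assign probability $\theta(1-\theta)^{v-1}$ to the integer $v$. Since $-\log_2(1-\theta)\leq2\theta$,
\begin{align*}
H(\Lambda)\leq\log_2(n+1)+2\theta np\log_2(1/\theta)+4\theta np.
\end{align*}
Thus $C_p(F)\leq C_p(F')+p\,\omega(\theta)$, and the claim follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Repeating each input bit $\Pois(\lambda/p)$ times before $Q_{p,\nu}$ gives $\CP(\lambda,\nu)$. Lemma~\ref{lem:pre} therefore yields $\gamma(\nu)\leq C(Q_{p,\nu})/p\leq1$.

Since $\TV(\nu^{*k},\nu'^{*k})\leq k\,\TV(\nu,\nu')$, Lemma~\ref{lem:cont} gives
\begin{align}\label{eq:Ccont}
|C(Q_{p,\nu})-C(Q_{p,\nu'})|\leq p\,\omega\bigl(\TV(\nu,\nu')\bigr).
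\end{align}
The upper bound in \eqref{eq:uniform} is trivial for $p>1/2$. For $p\leq1/2$, let $\lambda=-\ln(1-p)$, so that $p\leq\lambda\leq p(1+p)$. Then $\CP(\lambda,\nu)=Q_{p,\nu'}$, where $\nu'$ is a mixture that gives $\nu$ the weight $\lambda e^{-\lambda}/p\geq1-p$. By \eqref{eq:Ccont},
\begin{align}\label{eq:QCP}
|C(Q_{p,\nu})-C(\CP(\lambda,\nu))|\leq p\,\omega(p).
\end{align}
Hence $C(Q_{p,\nu})/p\leq(1+p)\gamma(\nu)+\omega(p)$, which proves \eqref{eq:uniform}. Dividing \eqref{eq:QCP} and \eqref{eq:Ccont} by $p$ and letting $p\to0$ proves the other two claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Write $Q_n=Q_{p_n,\nu_n}$. Then
\begin{align*}
2p_n-\mu_n\leq Q_n(1)\leq p_n\leq\mu_n,
\end{align*}
and Theorem~\ref{thm:limit} gives $C(Q_n)/\mu_n=(p_n/\mu_n)\gamma(\nu_n)+o(1)$. If this tends to $\gmax>0$, then $p_n/\mu_n\to1$, and so $Q_n(1)/\mu_n\to1$. Conversely, $Q_n(1)/\mu_n\to1$ implies $p_n/\mu_n\to1$ and $\nu_n(1)\to1$. Then $\gamma(\nu_n)\to\gmax$ by \eqref{eq:gammacont}.
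\end{proof}

\subsection{Proofs for the Worst Copy Law}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{The comparison.} The second inequality in \eqref{eq:sandwich} is data processing. For the first, define
\begin{align*}
\psi(t)=-\ln\sum_{i\geq1}\nu(i)e^{-ti},
\end{align*}
which is an increasing bijection of $[0,\infty)$. For each run of $Z$, of length $S$ say, the receiver draws an independent exponential variable $V$ of rate $S$ and reports $\psi(V)$. If the run had length $k$ before the $\nu$-stage, then $S\sim\nu^{*k}$, and
\begin{align*}
\Pr\bigl(\psi(V)>\psi(t)\bigr)=\E e^{-tS}=e^{-k\psi(t)}.
\end{align*}
The report is thus exponential with rate $k$, so the receiver has simulated $\ER(p)$.

\emph{Optimality.} Let $\nu_r(i)=1/(iH_r)$ for $1\leq i\leq r$, where $H_r=\sum_{i\leq r}1/i$. Let $F_k$ be the law of the maximum of $k$ independent draws from $\nu_r$. If $V$ is exponential with rate $k$, then $e^{-V}$ is distributed as the maximum of $k$ independent uniform variables. Applying the quantile function of $\nu_r$ to it produces $F_k$. Hence $C_p(F)\leq C(\ER(p))$.

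We compare the maximum with the sum, for $k\geq2$. A tie among the draws has probability at most $\binom k2/H_r$. Otherwise, fix which of the $k$ draws is largest, and fix the other draws. Let these have maximum $t$ and sum $s\leq(k-1)t$. The contribution to the law of the maximum is $\nu_r$ restricted to $(t,\infty)$. The contribution to the law of the sum is the same measure shifted by $s$. Since $\nu_r$ is nonincreasing, these two measures differ on any set by at most
\begin{align*}
\nu_r\bigl((t,t+s]\bigr)\leq\frac{s}{tH_r}\leq\frac{k-1}{H_r}.
\end{align*}
Averaging over the other draws and summing over the $k$ choices gives
\begin{align*}
\TV(\nu_r^{*k},F_k)\leq\min\{1,2k^2/H_r\}\leq k\sqrt{2/H_r}.
\end{align*}
By Lemma~\ref{lem:cont}, $\limsup_{r\to\infty}C(Q_{p,\nu_r})\leq C(\ER(p))$. This proves the equality in \eqref{eq:inf}.

\emph{The constant.} By \eqref{eq:uniform}, it suffices to prove $\gamma(\nu)\geq1/67$ for every $\nu$. Send over $\CP(5,\nu)$ a word $X$ that starts with $0$ and has $n$ runs. Its run lengths $\ell_i$ are independent, equal to $1$ with probability $0.7$ and to $10$ with probability $0.3$. By the conversion above, the receiver can produce an output $W$ with the following law. Each symbol leaving the $\Pois(5)$ channel carries an independent rate-one exponential clock, and $W$ lists the bit and the smallest clock of each run.

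Choose $\tau$ with $5(1-e^{-\tau})=\ln(4/3)$. Let $T_i$ indicate that no copy arising from input run $i$ has a clock below $\tau$. Let $D_i$ indicate that input run $i$ is empty, meaning that it produces no copy. The triples $(\ell_i,T_i,D_i)$ are independent, and
\begin{align*}
\Pr(T_i=1\mid\ell_i)&=(3/4)^{\ell_i},\\
\Pr(D_i=1)&=0.7e^{-5}+0.3e^{-50}<0.005.
\end{align*}
With $u=(3/4)^{10}$,
\begin{align*}
I(\ell_i;T_i)&=h_2(0.525+0.3u)-0.7h_2(3/4)-0.3h_2(u)\\
&>0.9949-0.5679-0.0938>0.333.
\end{align*}

The pair $(W,D^n)$ determines $T_i$ unless run $i$ is nonempty and shares an output run with another nonempty input run. Consecutive nonempty runs within an output run are separated by an empty run, so there are at most $2\sum_iD_i$ exceptions. Therefore
\begin{align*}
H(T^n\mid W)\leq n\bigl(h_2(0.005)+0.01\bigr)<0.056n,
\end{align*}
and $I(X;W)\geq I(X;T^n)-H(T^n\mid W)\geq0.277n$. Since $\E|X|=3.7n$, Lemma~\ref{lem:pre} gives
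\begin{align*}
\gamma(\nu)\geq\frac{C(\CP(5,\nu))}{5}\geq\frac{0.277}{18.5}>\frac1{67}.
\end{align*}
This proves the inequality in \eqref{eq:inf}.
\end{proof}

\subsection{Proofs for Strict Data Processing}

Until the end of the proof of Theorem~\ref{thm:strict}, all information quantities, including $\gmax$, are in nats. Fix $a<b$, $\eta>0$, and $p_1\in(0,1)$. The constants $A_1,A_2,A_3$ and those implicit in $O(\cdot)$ depend only on $p_1$.

A \emph{block} consists of a number $t\in(0,p_1]$ and a pair $(U,\xi)$ of finite-valued random variables, where $\xi$ is a binary word. For $\rho\in[1/2,1]$, let $Y_\rho$ be the output of $\Del(1-\rho t)$ on $\xi$. Write $Y=Y_1$, and let $Z$ be the result of applying the $\nu$-stage to $Y$. Put
\begin{align*}
I_\rho=I(U;Y_\rho),\qquad L=\bigl(\E(1+t|\xi|)^3\bigr)^{1/3}.
\end{align*}
Then $1+\E|Y_\rho|\leq L$ and $\E|Y_\rho|^2\leq L^2$.

We first show that extra deletions are cheap when the block carries little information.

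\begin{lemma}\label{lem:derivative}
For every block and every $\epsilon\in(0,1/2]$, we have $I_1\leq A_1L$ and
\begin{align*}
I_1-I_{1-\epsilon}\leq A_1\epsilon L^{5/6}(1+I_1)^{2/3}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\imath=\ln\bigl(P(Y_\rho\mid U)/P(Y_\rho)\bigr)$. Given $\xi$, the probability of a word $y$ is $(\rho t)^{|y|}(1-\rho t)^{|\xi|-|y|}$ times a factor independent of $\rho$. When we differentiate the finite sum defining $I_\rho$, the terms arising from the logarithm sum to zero. Thus
\begin{align*}
\frac{dI_\rho}{d\rho}=\E[\sigma\imath],\qquad
\sigma=\frac{|Y_\rho|-\rho t|\xi|}{\rho(1-\rho t)}.
\end{align*}
A binomial variable with mean $v$ has sixth central moment $O((1+v)^3)$. Hence $\|\sigma\|_6=O(L^{1/2})$.

Since $\E e^{-\imath}\leq1$, we have $\Pr(\imath<-s)\leq e^{-s}$. It follows that $\|\imath\|_1\leq I_\rho+2\leq I_1+2$. Next, $P_0(y)=2^{-2|y|-1}$ is a probability law on binary words, and
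\begin{align*}
\imath\leq-\ln P(Y_\rho)=(2|Y_\rho|+1)\ln2+\ln\frac{P_0(Y_\rho)}{P(Y_\rho)}.
\end{align*}
The last term exceeds $s$ with probability at most $e^{-s}$. Therefore $\|\imath\|_2=O(L)$, and in particular $I_1=O(L)$. By H\"older's inequality,
\begin{align*}
\E|\sigma\imath|\leq\|\sigma\|_6\|\imath\|_1^{2/3}\|\imath\|_2^{1/3}
=O\bigl(L^{5/6}(1+I_1)^{2/3}\bigr).
\end{align*}
Integrating over $[1-\epsilon,1]$ proves the lemma.
\end{proof}

Condition \eqref{eq:overlap} directly links only run lengths that are at least $a$ and differ by $b-a$. The next lemma extends such a link to all lengths. Let $\mathcal M$ be the set of sequences
\begin{align*}
f_k=\int_{[0,\infty)}e^{-s}\frac{s^k}{k!}\,d\mu(s),\qquad k\geq0,
\end{align*}
where $\mu$ is a nonnegative measure of mass at most one. The integrands vanish at infinity, so Helly's selection theorem shows that $\mathcal M$ is compact under coordinatewise convergence. For $f\in\mathcal M$, the terms with $k\geq1$ are either all positive or all zero.

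\begin{lemma}\label{lem:moments}
Let $f,g\in\mathcal M$ with $g_1>0$, and let $h\geq1$ be an integer. If $f_kg_{k+h}=f_{k+h}g_k$ for all $k\geq a$, then $f_k/g_k$ is constant on $k\geq1$.
\end{lemma}

\begin{proof}
We may assume $f_1>0$. By the Cauchy--Schwarz inequality, the sequences
\begin{align*}
\alpha_k=\frac{(k+1)f_{k+1}}{f_k},\qquad
\beta_k=\frac{(k+1)g_{k+1}}{g_k}
\end{align*}
are nondecreasing. For $k\geq a$, the ratio $\alpha_k/\beta_k$ has period $h$, and its product over a period is one.

Suppose this ratio is not constant. Then it drops by some fixed factor $\theta>1$ at least once in every period. At such a step $\beta_{k+1}\geq\theta\beta_k$, because $\alpha_{k+1}\geq\alpha_k$. Thus $\beta_k$ grows exponentially and $g_{k+1}/g_k\to\infty$, contradicting $g_k\leq1$. The ratio therefore equals one, and there is $\kappa$ with $f_k=\kappa g_k$ for all $k\geq a$.

Let $\mu$ and $\mu'$ represent $f$ and $g$. For $|z|<1$,
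\begin{align*}
\sum_{k<a}(f_k-\kappa g_k)z^k=\int e^{s(z-1)}\,d(\mu-\kappa\mu')(s).
\end{align*}
The right side is analytic and bounded on the half-plane $\operatorname{Re}z<1$. The polynomial on the left is therefore bounded there, so it is constant.
\end{proof}

We can now show that a block which loses almost nothing in the $\nu$-stage carries little information.

\begin{lemma}\label{lem:rigidity}
For every $L_0\geq1$ there are $\delta>0$ and $t_0\in(0,p_1]$ with the following property. If $\nu$ satisfies \eqref{eq:overlap}, and a block has $t\leq t_0$, $L\leq L_0$, and $I(U;Y\mid Z)\leq\delta$, then
\begin{align*}
I(U;Y)\leq3+\ln L.
\end{align*}
If $(a,b)=(1,2)$, one can take $t_0=p_1$.
\end{lemma}

\begin{proof}
Let $\pi(y)$ be the word obtained by shortening every run of $y$ to one symbol. It is determined by its first bit and its length, so $H(\pi(Y))\leq2+\ln L$. If the lemma fails, there is therefore a sequence of blocks with $L\leq L_0$, and of copy laws satisfying \eqref{eq:overlap}, along which
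\begin{align}\label{eq:contra}
I(U;Y\mid Z)\to0,\qquad I(U;Y\mid\pi(Y))>1.
\end{align}
Unless $(a,b)=(1,2)$, we may also assume $t\to0$.

Let $\bP_n$ be the conditional law of $Y$ given $U$ in the $n$th block, and let $\bar P_n=\E\bP_n$. Regard $\bP_n$ as a random element of the compact metrizable space $[0,1]^{\{0,1\}^*}$. After passing to a subsequence, $\bP_n$ converges in distribution to some $\bP$, and $\bar P_n\to\bar P:=\E\bP$ coordinatewise. Almost surely, $\bP$ vanishes wherever $\bar P$ does.

Fix a bit $x$, a word $v$ that does not end in $x$, and a word $w$ that does not begin with $x$. Either word may be empty. Put
\begin{align*}
y_k=vx^kw,\qquad f_k=\bP(y_k),\qquad g_k=\bar P(y_k),
\end{align*}
and let $h=b-a$.

\emph{Step 1: almost surely, $f_kg_{k+h}=f_{k+h}g_k$ for $k\geq a$.}
In the $n$th block, let $R(z\mid y)$ be the transition law of the $\nu$-stage. Let $\mathbf r(z)=\Pr(Z=z\mid U)/\Pr(Z=z)$, with $0/0=0$. Put
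\begin{align*}
e(y,z)=\E\bigl|\bP_n(y)-\mathbf r(z)\bar P_n(y)\bigr|.
\end{align*}
Pinsker's inequality for $P_{UYZ}$ and $P_{UZ}P_{Y|Z}$ reads
\begin{align*}
\sum_{y,z}R(z\mid y)e(y,z)\leq\sqrt{2I(U;Y\mid Z)}.
\end{align*}
Take $y=y_k$ and $y'=y_{k+h}$. Convolution does not increase total variation distance, so \eqref{eq:overlap} gives
\begin{align*}
\sum_z\min\{R(z\mid y),R(z\mid y')\}\geq\eta.
\end{align*}
For every $z$, the triangle inequality gives
\begin{align*}
\E\bigl|\bP_n(y)\bar P_n(y')-\bP_n(y')\bar P_n(y)\bigr|\leq e(y,z)+e(y',z).
\end{align*}
Multiplying by the minimum above and summing over $z$ bounds the left side by $\eta^{-1}\sqrt{2I(U;Y\mid Z)}$. This tends to zero, which proves Step~1.

\emph{Step 2: if $k\geq1$ and $g_{k+1}>0$, then $g_k>0$ and almost surely $f_{k+1}/g_{k+1}=f_k/g_k$.}
Condition on $U$, on $\xi$, and on which symbols different from $x$ survive. The numbers of surviving $x$'s in the gaps determined by these survivors are independent binomial variables. The words $y_k$ differ only in the count in one fixed gap. Hence, as a sequence in $k$, each of $\bP_n(y_k)$ and $\bar P_n(y_k)$ is a mixture of $\Bin(j,t)$ mass functions, with total weight at most one and with $j\leq|\xi|$.

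Suppose first that $t\to0$. We have $\TV(\Bin(j,t),\Pois(jt))\leq t$ for all $j$ \cite{barbour}. Both sequences are thus coordinatewise within $t$ of $\mathcal M$. Since $\mathcal M$ is compact, $g\in\mathcal M$ and almost surely $f\in\mathcal M$. Step~2 now follows from Step~1 and Lemma~\ref{lem:moments}.

If instead $(a,b)=(1,2)$, Step~1 gives the equality once we know that $g_k>0$. The $\Bin(j,t)$ mass at $k+1$ is at most $jt/(1-p_1)$ times the mass at $k$. Splitting according to whether $t|\xi|\leq s$, using Markov's inequality, and passing to the limit, we get
\begin{align*}
g_{k+1}\leq\frac{s\,g_k}{1-p_1}+\frac{L_0}{s}\qquad\text{for every }s>0.
\end{align*}
So $g_k=0$ forces $g_{k+1}=0$, as required.

\emph{Step 3: the contradiction.}
There are countably many choices of $(v,x,w)$. Shortening runs one symbol at a time, Step~2 shows that almost surely
\begin{align}\label{eq:prop}
\bP(y)=\kappa(\pi(y))\bar P(y)\qquad\text{for all }y,
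\end{align}
where each random factor $\kappa(\cdot)$ has mean one.

Let $r=\lceil30L_0^2\rceil$, and let $J$ indicate that $|Y|>r$. Using the law $P_0$ from Lemma~\ref{lem:derivative},
\begin{align*}
\Pr(J=1)H(Y\mid J=1)&\leq\E\bigl[J(2|Y|+1)\bigr]\\
&\leq3L_0^2/r\leq0.1.
\end{align*}
For an array $P$, let $P^+(y)$ be the sum of $P(y')$ over the words with $|y'|\leq r$ and $\pi(y')=\pi(y)$. The function
\begin{align*}
G(P)=\sum_{|y|\leq r}P(y)\ln\frac{P^+(y)}{P(y)},
\end{align*}
in which terms with $P(y)=0$ are zero, is bounded and continuous. Conditioning on $J$ gives
\begin{align*}
I(U;Y\mid\pi(Y))\leq\ln2+0.1+G(\bar P_n)-\E G(\bP_n).
\end{align*}
The contribution of each value of $\pi$ to $G$ is homogeneous of degree one. So \eqref{eq:prop} implies $\E G(\bP)=G(\bar P)$, and the right side tends to $\ln2+0.1<1$. This contradicts \eqref{eq:contra}.
\end{proof}

Together, Lemmas~\ref{lem:derivative} and~\ref{lem:rigidity} trade the $\nu$-stage for extra deletions on one block.

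\begin{lemma}\label{lem:block}
For every $N\geq2$ there are $\epsilon\in(0,1/2]$ and $t_0\in(0,p_1]$ such that every $\nu$ satisfying \eqref{eq:overlap} and every block with $t\leq t_0$ obey
\begin{align}\label{eq:block}
I(U;Z)\leq I_{1-\epsilon}+A_2\epsilon N^{9/10}\bigl(1+L^3/N^3\bigr).
\end{align}
If $(a,b)=(1,2)$, one can take $t_0=p_1$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
I(U;Z)-I_{1-\epsilon}=(I_1-I_{1-\epsilon})-I(U;Y\mid Z),
\end{align*}
and Lemma~\ref{lem:derivative} gives $I_1-I_{1-\epsilon}\leq A_3\epsilon L^{3/2}$. Take $\delta$ and $t_0$ from Lemma~\ref{lem:rigidity} with $L_0=N^2$. Choose $\epsilon\in(0,1/2]$ with $A_3\epsilon N^3\leq\delta$.

If $L>N^2$, then $L^{3/2}\leq L^3/N^3$, and \eqref{eq:block} follows. If $L\leq N^2$ and $I(U;Y\mid Z)>\delta$, then $I(U;Z)\leq I_{1-\epsilon}$. In the remaining case $I_1\leq3+\ln L$, so Lemma~\ref{lem:derivative} gives $I_1-I_{1-\epsilon}=O(\epsilon L^{9/10})$. Since $L^{9/10}\leq N^{9/10}(1+L^3/N^3)$, the proof is complete.
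\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Since $A_2$ does not depend on $N$, we can choose $N\geq2$ with
\begin{align}\label{eq:N}
17A_2N^{-1/10}\leq\gmax/4.
\end{align}
Take $\epsilon$ and $t_0$ from Lemma~\ref{lem:block}, and set $p_0=t_0$. For $p\leq p_0$, put
\begin{align*}
q=\frac pN,\qquad t=\frac{p-q}{1-q},\qquad p'=p-\epsilon(p-q).
\end{align*}
Then $t\leq p$ and $p'\leq(1-\epsilon/2)p$.

Let $X$ be any input of length $n$. Declare each position a \emph{marker} with probability $q$, independently of the other positions and of $X$. Let $B$ be the word formed by the marker bits. Removing the markers cuts $X$ into $M=|B|+1$ possibly empty pieces $\xi_1,\ldots,\xi_M$. Using independent noise, let $Z_j$ be the output of $Q_{t,\nu}$ on $\xi_j$, and let $V_j$ be the output of $\Del(1-(1-\epsilon)t)$ on $\xi_j$.

Since $q+(1-q)t=p$, the output of $Q_{p,\nu}$ can be generated from $(B,Z_1,\ldots,Z_M)$ by applying the $\nu$-stage to the marker bits and interleaving. Also, $q+(1-q)(1-\epsilon)t=p'$. Hence $(B,V_1,\ldots,V_M)$ can be generated from the output of $\Del(1-p')$ by declaring each received symbol a marker independently with probability $q/p'$. It therefore suffices to bound
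\begin{align*}
\Gamma=I(X;B,Z_1,\ldots,Z_M)-I(X;B,V_1,\ldots,V_M).
\end{align*}

Condition on a value of $B$, which fixes $M$, and replace the $Z_j$ by the $V_j$ one at a time. With
\begin{align*}
S_j=(V_1,\ldots,V_{j-1},Z_{j+1},\ldots,Z_M),
\end{align*}
the conditional difference telescopes to
\begin{align*}
\sum_{j=1}^M\bigl[I(X;Z_j\mid S_j)-I(X;V_j\mid S_j)\bigr].
\end{align*}
The noise acting on $\xi_j$ is independent of $(X,\xi_j,B,S_j)$. So, given any values of $B$ and $S_j$, Lemma~\ref{lem:block} applies with $U=X$ and $\xi=\xi_j$. Its error term is affine in $L^3$. Averaging gives
\begin{align*}
\Gamma\leq A_2\epsilon N^{9/10}\,
\E\sum_{j=1}^M\left(1+\frac{(1+t|\xi_j|)^3}{N^3}\right).
\end{align*}

A piece begins at the start of $X$ or just after a marker, so $\E M=1+nq$. Given that a piece begins at a particular place, its length is at least $k$ with probability at most $e^{-qk}$. As $t\leq Nq$, its length times $t$ is stochastically dominated by $N\zeta$, where $\zeta$ is a rate-one exponential variable. Since $\E(1+N\zeta)^3\leq N^3\E(1+\zeta)^3=16N^3$,
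\begin{align*}
\Gamma\leq17A_2\epsilon N^{9/10}(1+np/N).
\end{align*}
Maximizing over $X$, letting $n\to\infty$, and using \eqref{eq:N}, we obtain
\begin{align*}
C(Q_{p,\nu})\leq C(\Del(1-p'))+\epsilon p\gmax/4.
\end{align*}
Lemma~\ref{lem:pre}, with a first stage that retains each bit with probability $p'/p$, gives $C(\Del(1-p'))\leq(1-\epsilon/2)C(\Del(1-p))$. Theorem~\ref{thm:limit} gives $p\gmax\leq C(\Del(1-p))$. The theorem follows with $\Delta=\epsilon/4$. When $(a,b)=(1,2)$, we have $p_0=p_1$, which was arbitrary in $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Theorem~\ref{thm:limit}, $C(\Del(1-p_n))/p_n\to\gmax$. If \eqref{eq:criterion} fails, then \eqref{eq:overlap} holds along a subsequence for some fixed $a$, $b$, and $\eta$. By Theorem~\ref{thm:strict}, the limit superior of $C(Q_{p_n,\nu_n})/p_n$ along this subsequence is at most $(1-\Delta)\gmax$.

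Conversely, assume \eqref{eq:criterion} and fix $r\geq1$. Let the receiver replace each run length $s$ by an index $k\leq r$ that maximizes $\nu_n^{*k}(s)$. If the length before the $\nu_n$-stage was $k\leq r$, the error probability is at most
\begin{align*}
\sum_{j\leq r,\,j\neq k}\bigl(1-\TV(\nu_n^{*j},\nu_n^{*k})\bigr)\to0.
\end{align*}
For large $n$, the resulting run channel thus satisfies $\TV(F_k,\delta_k)\leq k/r$ for every $k$, the case $k>r$ being trivial. Data processing and Lemma~\ref{lem:cont} give
\begin{align*}
0\leq C(\Del(1-p_n))-C(Q_{p_n,\nu_n})\leq p_n\,\omega(1/r).
\end{align*}
Divide by $p_n$, and let first $n$ and then $r$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Distinct convolution powers of a point mass are mutually singular. If $\nu$ charges two integers $i<j$, then $\nu^{*i}$ and $\nu^{*j}$ both charge $ij$. The first claim follows from Theorems~\ref{thm:limit} and~\ref{thm:criterion}.

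Taking the infimum over $\nu$ in \eqref{eq:uniform} and using \eqref{eq:inf} shows that $C(\ER(p))/p\to\inf_\nu\gamma(\nu)$. Hence $1/67\leq\gmin<\gmax$. The copy laws form a convex set on which $\gamma$ is continuous by \eqref{eq:gammacont}. Its range is therefore an interval with closure $[\gmin,\gmax]$. By \eqref{eq:uniform}, this closure is the set of possible limits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The copy law of $\Pois(\lambda/m)$ charges both $1$ and $2$, so it satisfies \eqref{eq:overlap} with $(a,b)=(1,2)$ and some $\eta>0$. Lemma~\ref{lem:pre} with $m$-fold repetition and Theorem~\ref{thm:strict} give
\begin{align*}
\frac{C(\Pois(\lambda))}{m}\leq C(\Pois(\lambda/m))<C(\Del(e^{-\lambda/m})).
\end{align*}
Finally, $C(\Del(d))/(1-d)$ is nonincreasing in $d$, again by Lemma~\ref{lem:pre}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For binary repetition channels with finite mean, the capacity per surviving bit approaches the Poisson constant in the high-deletion limit exactly when run lengths become recoverable after repetition. This contains the binomial--Poisson equivalence of \cite{ad} as a special case. The possible limits fill an interval whose positive lower endpoint is determined by the exponential-run channel.

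Several questions remain. It would be useful to have an explicit value of $\Delta$ in Theorem~\ref{thm:strict}, and to remove the restriction to small $p$ for general $(a,b)$. The values of $\gmin$ and $\gmax$ are unknown. Over larger alphabets the sequence of run symbols can itself carry information at a positive rate, so necessity in Theorem~\ref{thm:criterion} would need a different argument.

\end{document}
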